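# Limit laws of Poisson mixture maxima under long-tailed Gumbel mixing

Claude

*Autonomous unpublished manuscript*

## Summary

A Poisson mixture is known to remain in the Gumbel domain of attraction when its mixing distribution is a von Mises distribution with hazard rate $o(x^{-1/2})$. We determine what can happen without this rate, for long-tailed mixing distributions in the Gumbel domain. The non-degenerate subsequential limit laws of the maxima are exactly the laws $e^{-V}$ with $V$ completely monotone where it is finite, a class that contains every Fréchet law. A single mixing distribution produces all of them. Its hazard rate can be taken non-increasing and below $\omega(x)x^{-1/2}$ for any given $\omega\to\infty$, whereas a hazard rate $O(x^{-1/2})$ always gives a Gumbel limit. We also measure how long the failure can last. The Gumbel limit always holds along a set of sample sizes of logarithmic density one. A Fréchet limit of index $\alpha$ can persist over infinitely many ranges of sample sizes $[m,m(\log m)^c]$ if and only if $c\le\alpha/2$.

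## 1 Introduction

Overdispersed counts are often modelled by a Poisson distribution with a random intensity $\lambda$. The intensity is not observed, so its tail has to be judged from the largest counts. This raises the question of whether $\lambda$ and the counts have the same extreme value behaviour.

Valiquette et al. (2023) showed that the Fréchet domain of attraction is always preserved by Poisson mixing. In the Gumbel domain they considered three classes of mixing distributions. Two of them, with exponential or finite tails, give mixtures that are not long-tailed and so belong to no domain of attraction (Anderson, 1970). The third is the class of Perline (1998), where the Gumbel domain is preserved. It requires an eventually decreasing density, the von Mises condition and a hazard rate $h(x)=o(x^{-1/2})$. The three classes do not exhaust the Gumbel domain, and Valiquette et al. suggest Weibull-type tails as the next family to study.

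The exponent $1/2$ is familiar from work on processes sampled at heavy-tailed times (Asmussen et al., 1999; Foss and Korshunov, 2000; Robert and Segers, 2008). There it marks the point where two tails cease to be asymptotically equivalent. This does not decide the domain of attraction, since the correction factors found for Weibull tails are smooth and of Gumbel type themselves. One might therefore expect a long Gumbel tail to be preserved without any rate condition.

We show that it is not, and we describe the extent of the failure. For long-tailed mixing distributions in the Gumbel domain, we obtain the following.

- The possible subsequential limits of the maxima form an explicit infinite-dimensional class, and one mixing distribution realises the whole class (Theorems 1 and 2).
- Perline's rate can be relaxed to $O(x^{-1/2})$ and to no larger envelope, even for monotone hazard rates. No condition on the asymptotic order of the logarithm of the tail can replace it (Proposition 1 and Theorem 2).
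- The Gumbel approximation holds for most sample sizes, in the logarithmic sense, in every range $[m,N]$ with $N/m$ larger than all powers of $\log m$ (Theorem 3).
- This length is optimal. A Fréchet law of index $\alpha$ can persist from $m$ to $m(\log m)^{\alpha/2}$, and the exponent $\alpha/2$ cannot be increased (Theorem 4).

Distributions whose maxima have every law as a subsequential limit were constructed by Green (1976). We use the same general device, which goes back to Doeblin's universal laws for sums: different behaviours are placed in widely separated parts of the tail. Here, however, the distribution we construct has Gumbel maxima along the full sequence, and the other limits must be created by the Poisson noise.

Section 2 contains the four theorems and their proofs. Section 3 draws consequences for threshold methods and for the choice of a mixing family.

## 2 Poisson mixture limit laws

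### 2.1 Theoretical background

We denote by $F$ the distribution function of $\lambda>0$, by $F_M$ that of the Poisson mixture, and by $\overline F$ and $\overline F_M$ their survival functions. The Gumbel law is $\Lambda(x)=\exp(-e^{-x})$, with domain of attraction $\mathcal D_0$. The Fréchet laws are $\Phi_\alpha(x)=\exp(-x^{-\alpha})$, $x>0$.

**Definition 1.** The class $\mathcal D_0^{\mathcal L}$ consists of the $F\in\mathcal D_0$ with infinite right endpoint and $\overline F(x+1)\sim\overline F(x)$. An **admissible hazard** is a continuous function $h:[0,\infty)\to(0,\infty)$ such that $1/h$ is locally absolutely continuous, $h(x)\to0$ and $(1/h)'(x)\to0$. We write $H(x)=\int_0^xh$.

By the representation of Balkema and de Haan (1972), see also Resnick (1987, Section 1.1), $F\in\mathcal D_0^{\mathcal L}$ if and only if $\overline F\sim ce^{-H}$ for some $c>0$ and some admissible hazard $h$. We call $h$ a hazard of $F$. It satisfies $xh(x)\to\infty$ and, locally uniformly in $y$,

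$$h\big(x+y/h(x)\big)\sim h(x),\qquad \overline F\big(x+y/h(x)\big)\sim e^{-y}\,\overline F(x).\tag{1}$$

In particular $H(x)/\log x\to\infty$ and $H(x)=o(x)$. The class $\mathcal D_0^{\mathcal L}$ contains Perline's class, the lognormal distributions and the Weibull distributions with shape parameter below one.

**Definition 2.** A non-degenerate distribution function $G$ is a **partial limit** of $F_M$ if $F_M^{n_k}(a_kx+b_k)\to G(x)$ weakly for some $n_k\to\infty$, $a_k>0$ and $b_k$. The class $\mathcal C$ consists of the non-degenerate $G$ such that $-\log G$ is completely monotone on $(x_*,\infty)$, where $x_*=\inf\{x:G(x)>0\}\ge-\infty$.

By Bernstein's theorem (Feller, 1971, Section XIII.4), $G\in\mathcal C$ means that

$$-\log G(x)=\int_{(0,\infty)}e^{-sx}\mu(ds),\qquad x>x_*,\tag{2}$$

for a non-zero measure $\mu$. A point mass gives the Gumbel type, and $\mu(ds)=s^{\alpha-1}ds/\Gamma(\alpha)$ gives $\Phi_\alpha$. No law with a finite right endpoint belongs to $\mathcal C$.

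Let $Y_t$ have the Gamma distribution with shape $t>0$ and rate one, and put $S(t)=\mathbb E\,\overline F(Y_t)$. Then $\overline F_M(x)=S(\lfloor x\rfloor+1)$ for $x\ge0$. The function $\Gamma(t)S(t)$ is a Mellin transform, hence analytic and log-convex. When $F$ has infinite right endpoint, $S$ decreases strictly to zero, and we let $U$ be the inverse of $-\log S$. By the central limit theorem, $S(t)\ge\overline F(t)/3$ for large $t$.

The digamma function satisfies $\log t-1/t\le\psi(t)\le\log t$ and $\psi'(t)\le2/t$ for $t\ge1$. Consequently, for $t\ge1$ and $z\ge0$,

$$S(t+z)=e^{\zeta}\,\mathbb E\big[(Y_t/t)^z\,\overline F(Y_t)\big],\qquad |\zeta|=\Big|\log\frac{t^z\Gamma(t)}{\Gamma(t+z)}\Big|\le\frac{z+z^2}{t}.\tag{3}$$

**Lemma 1.** *Let $F\in\mathcal D_0^{\mathcal L}$.*

(i) *If $g$ is bounded and measurable and $g\sim c\overline F$ with $c>0$, then $\mathbb E\,g(Y_t)\sim cS(t)$.*

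(ii) *$\overline F_M(t)\sim S(t)\sim S(t+1)$.*

(iii) *For large $u$ and $0<\tau\le1$, we have $U(u+\tau)-U(u)\ge\frac{\tau}{4}\sqrt{U(u)/u}$.*

*Proof.* (i) For fixed $M$ and $t\ge1$,

$$P(Y_t\le M)\le e^{3M}2^{1-t}P(2M\le Y_t\le3M)\le e^{3M}2^{1-t}S(t)/\overline F(3M).$$

Hence bounded intervals contribute $o(S(t))$, and (i) follows.

(ii) Apply (i) to $g(x)=\mathbb E\,\overline F(x+Y_1)$, which is equivalent to $\overline F(x)$ by dominated convergence. This gives $S(t+1)\sim S(t)$, and the rest follows by monotonicity.

(iii) Let $R=-\log S$ and $r=R'$. Log-convexity of $\Gamma S$ gives $r'\le\psi'$, so

$$r(v)\ge r(t)-4(t-v)/t,\qquad t/2\le v\le t,\quad t\ge2.$$

Integrating over $[t-1,t]$ and using (ii), we get $r(t)\to0$. Integrating over $[t-tr(t)/4,\,t]$ then gives $R(t)\ge tr(t)^2/8$. Therefore $U'(u)\ge\sqrt{U(u)/(8u)}$ for large $u$, which implies (iii). ∎

By (ii), $F_M^{n}(x_n)\to e^{-v}$ is equivalent to $nS(x_n)\to v$, along any sequence of sample sizes. By (i), mixing distributions in $\mathcal D_0^{\mathcal L}$ with asymptotically proportional tails give the same partial limits.

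### 2.2 Tail behaviour below and above the Poisson scale

At level $t$ the Poisson noise has size $\sqrt t$. The next lemma describes $S$ on either side of this scale.

**Lemma 2.** *Let $F\in\mathcal D_0^{\mathcal L}$ have hazard $h$, and let $t_k\to\infty$.*

(i) *If $0<a_k=o(\sqrt{t_k})$, there are a subsequence and a measure $\mu$ on $[0,\infty)$ of mass at most one such that*

$$S(t_k+a_kx)/S(t_k)\to\int e^{-sx}\mu(ds),\qquad x>0.$$

(ii) *If $S(t_k-\delta\sqrt{t_k})=O(S(t_k))$ for some $\delta>0$, then $\sqrt{t_k}\,h(t_k)$ is bounded and*

$$S\big(t_k+x/h(t_k)\big)\sim\overline F(t_k)\exp\big(-x+t_kh(t_k)^2/2\big),\qquad x\ge0.$$

*In particular, $S(t_k+x/h(t_k))/S(t_k)\to e^{-x}$ for $x\ge0$.*

*Proof.* We write $t$ for $t_k$.

(i) Let $\mu_k$ be the law of $a_k\log(t/Y_t)$ under the probability measure with density $\overline F(Y_t)/S(t)$, and let $L_k(x)=\int e^{-sx}\mu_k(ds)$. By (3), $S(t+a_kx)/S(t)\sim L_k(x)$. Thus $\limsup L_k(x)\le1$ for every $x>0$. For $\varepsilon,y>0$,

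$$\int_{s\le-\varepsilon}e^{-sx}\mu_k(ds)\le e^{-\varepsilon y}L_k(x+y).$$

Since $y$ is arbitrary, the left side tends to zero. Any vague limit $\mu$ of a subsequence of $(\mu_k)$ therefore has the required properties.

(ii) Let $t'=t-\delta\sqrt t$ and $t''\ge t$. The ratio of the densities of $Y_{t''}$ and $Y_{t'}$ at $y$ is $\exp\int_{t'}^{t''}(\log y-\psi(v))\,dv$. If $M\ge\delta+2$ and $y\le t-M\sqrt t$, the integrand is at most

$$(y-t'+1)/t'\le-(M-\delta-1)/\sqrt t.$$

Hence, with $C$ independent of $M$, $k$ and $t''$,

$$\mathbb E\big[\overline F(Y_{t''});\,Y_{t''}\le t-M\sqrt t\,\big]\le e^{-\delta(M-\delta-1)}S(t')\le Ce^{-\delta M}S(t).\tag{4}$$

Take $t''=t$, fix $M_0\ge\delta+2$ with $Ce^{-\delta M_0}\le1/2$, and put $v=t-M_0\sqrt t$. Then (4) gives $S(t)\le2\overline F(v)$, while the central limit theorem gives $\overline F(v-\sqrt t)=O(S(t))$. So $\overline F(v-\sqrt t)=O(\overline F(v))$, and by (1) $\sqrt t\,h(v)$ is bounded. Using (1) again, $\sqrt t\,h(t)$ is bounded and $S(t)=O(\overline F(t))$.

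Pass to a subsequence on which $\sqrt t\,h(t)\to\sigma$, and let $t''=t+x/h(t)$. Then $h(t)(Y_{t''}-t)$ converges in law to $x+\sigma Z$, with $Z$ standard normal. By (1), $\overline F(Y_{t''})/\overline F(t)$ converges in law to $e^{-x-\sigma Z}$. For each $M$, these variables are uniformly bounded on $\{Y_{t''}>t-M\sqrt t\}$, and by (4) their expectation on the complement is $O(e^{-\delta M})$. Their expectations therefore converge to $e^{-x+\sigma^2/2}$. ∎

A first consequence is the borderline case of Perline's theorem. The correction factor below is of the form that Foss and Korshunov (2000) obtained for Weibull tails. We include the statement because it is one half of the sharp threshold.

**Proposition 1.** *If $F\in\mathcal D_0^{\mathcal L}$ has a hazard $h(x)=O(x^{-1/2})$, then $\overline F_M(t)\sim\overline F(t)\exp(th(t)^2/2)$ and $F_M\in\mathcal D_0$.*

*Proof.* If $h(x)\le K/\sqrt x$, then $\overline F(y)\le C\overline F(t)\exp(2K|y-t|/\sqrt t)$ for all $y\ge0$. Hence $S(t)=O(\overline F(t))$, and

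$$S(t-\sqrt t)=O(\overline F(t))=O(S(t)).$$

Lemma 2(ii) with $x=0$ gives the equivalence. By (1), $th(t)^2$ changes by $o(1)$ when $t$ is replaced by $t+y/h(t)$. So $\overline F_M(t+y/h(t))/\overline F_M(t)\to e^{-y}$ for all real $y$, that is, $F_M\in\mathcal D_0$. ∎

### 2.3 Classification of the partial limits

Without a rate condition, Lemma 2 still restricts the limits.

**Theorem 1.** *If $F\in\mathcal D_0^{\mathcal L}$, every partial limit of $F_M$ belongs to $\mathcal C$.*

*Proof.* Let $G$ be a partial limit and $V=-\log G$. Then $n_kS(b_k+a_kx)\to V(x)$ at the continuity points of $V$ in $(x_*,\infty)$. As $G$ is non-degenerate, $0<V<\infty$ on some interval $(x_*,x^*)$. Choose continuity points $x_0<x_1$ in this interval, and put $t_k=b_k+a_kx_1$, so that $t_k\to\infty$.

If $\liminf a_k/\sqrt{t_k}=0$, Lemma 2(i) shows that $V$ is completely monotone on $(x_1,\infty)$.

Otherwise $(x_1-x_0)a_k\ge\delta\sqrt{t_k}$ for some $\delta>0$, and

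$$S(t_k-\delta\sqrt{t_k})\le S(b_k+a_kx_0)=O(S(t_k)).$$

Along a subsequence, $a_kh(t_k)\to s\in[0,\infty]$. Lemma 2(ii) and the monotonicity of $S$ give $V(x_1+x)=V(x_1)e^{-sx}$ for $x>0$. Here $s<\infty$ because $V$ is continuous at $x_1$. So $V$ is again completely monotone on $(x_1,\infty)$.

It remains to let $x_1\downarrow x_*$. ∎

We now show that there is no other restriction. By (3), $S(b+z)$ is close to a Laplace transform in $z$ when $z\ll\sqrt b$. We choose the hazard near $b$ so as to prescribe the measure being transformed. This is compatible with the von Mises condition, because the prescribed shape enters the hazard only as a small perturbation.

**Lemma 3.** *For $B\ge1$ and $\varepsilon>0$ there is $K_0=K_0(B,\varepsilon)$ with the following property. Suppose that*

$$K_0/\sqrt b\le p,\qquad 2p\le q\le1/K_0,$$

*and that $\phi\in C^2[p,q]$ satisfies $|\theta\phi'(\theta)|\le B$ and $|\theta^2\phi''(\theta)|\le B$. Put $\ell=be^{-q}$ and $\ell'=be^{p}$. Define $\eta$ on $[\ell,\ell']$ by*

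$$\eta(be^{-\theta})=e^{\theta}\big(1+\phi'(\theta)/b\big)-1,\qquad p\le\theta\le q,$$

*and by $\eta=\eta(be^{-p})$ on $[be^{-p},\ell']$.*

(i) *We have $0\le(1/\eta)'\le\varepsilon$, $\ q/2\le\eta(\ell)\le2q$ and $\eta(\ell')\ge p/2$.*

(ii) *Let $\overline F=e^{-H}$, where $h$ is an admissible hazard that equals $\eta$ on $[\ell,\ell']$ and satisfies*

$$yh(y)\le\ell h(\ell)+(\ell-y)/2,\qquad0\le y\le\ell.\tag{5}$$

*Then there is $\kappa>0$ such that, for all $0\le z\le B/p$,*

$$S(b+z)=(1+\xi_z)\,\kappa\int_p^qe^{\phi(\theta)-\theta z}\,d\theta,\qquad|\xi_z|\le\varepsilon.\tag{6}$$

*Proof.* We take $K_0\ge B$ large. Note that $b\ge4K_0^4$ and $B/p\le\sqrt b$.

(i) On $[p,q]$ we have $b\theta^2\ge K_0^2$, so $|\phi'|/b\le B\theta/K_0^2$ and $|\phi''|/b\le B/K_0^2$. Hence $\theta/2\le\eta\le2\theta$ and $0<d\eta/d\theta\le2$. With $y=be^{-\theta}\ge b/2$,

$$0<\frac{d}{dy}\frac1\eta=\frac{d\eta/d\theta}{y\eta^2}\le\frac{16}{b\theta^2}\le\frac{16}{K_0^2}.$$

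(ii) For $\theta\in\mathbb R$ and $y=be^{-\theta}$, let $g(\theta)=y^be^{-y}\overline F(y)/\Gamma(b)$. By (3),

$$S(b+z)=e^{\zeta}\int_{\mathbb R}e^{-\theta z}g(\theta)\,d\theta,\qquad|\zeta|\le2B^2/K_0^2.$$

Moreover,

$$(\log g)'(\theta)=y\big(1+h(y)\big)-b.$$

On $[p,q]$ this equals $\phi'(\theta)$, so $g=\kappa e^\phi$ there for some $\kappa>0$. We show that the rest of the line is negligible.

For $\theta=q+v$ with $v>0$, condition (5) gives

$$(\log g)'\le\phi'(q)-(\ell-y)/2\le\sqrt b-b\min(v,1)/8.$$

Thus $g(q+v)\le g(q)\exp\big(\sqrt b\,v-bv\min(v,1)/16\big)$.

For $\theta=p-v$ with $0<v\le2p$, the hazard is constant, so $(\log g)'\ge\phi'(p)+y-be^{-p}\ge-\sqrt b+bv/2$. For $v>2p$ we have $(\log g)'\ge y-b\ge bv/2$. Thus $g(p-v)\le g(p)\exp(\sqrt b\,v-bv^2/4)$ for all $v>0$.

Since $0\le z\le\sqrt b$, these bounds give, with an absolute constant $C$,

$$\int_{\mathbb R\setminus[p,q]}e^{-\theta z}g(\theta)\,d\theta\le\frac{C}{\sqrt b}\big(e^{-pz}g(p)+e^{-qz}g(q)\big).$$

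On the other hand, $e^{-\theta z}g(\theta)\ge(2e)^{-B}e^{-pz}g(p)$ on $[p,2p]$, and $e^{-\theta z}g(\theta)\ge2^{-B}e^{-qz}g(q)$ on $[q/2,q]$. Both intervals lie in $[p,q]$ and have length at least $p$. The ratio of the outer integral to the integral over $[p,q]$ is therefore at most $2C(2e)^B/(p\sqrt b)\le2C(2e)^B/K_0$. ∎

We call $\eta$ a *block* with centre $b$ and precision $\varepsilon$, and we say that $h$ *contains* the block when the assumptions of (ii) hold. For instance, $\phi=0$ gives $\eta(y)=b/y-1$ on $[be^{-q},be^{-p}]$. Then $S(b+z)$ is nearly proportional to $(e^{-pz}-e^{-qz})/z$, which is a Pareto tail in the range $1/q\ll z\ll1/p$.

A *family of blocks* will mean fixed $B$, $\varepsilon$ and $K\ge K_0(B,\varepsilon)$, together with one block for each large $b$, with $p=K/\sqrt b$. The parameters $q$ and $\phi$ may depend on $b$. Blocks can be inserted into any admissible hazard at little cost.

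**Lemma 4.** *Let $h_0$ be an admissible hazard with integral $H_0$. For each $k\ge4$, let a number $\beta_k$ be given, together with a family of blocks of precision $1/k$ such that $bq^2=o(H_0(b))$ as $b\to\infty$. Then there is an admissible hazard $h$ with $H\sim H_0$ that contains one block from each family. The $k$-th block has centre $b\ge\beta_k$ and satisfies $H(\ell')\le3H_0(b)$.*

*Proof.* We modify $h_0$ successively on disjoint intervals. At stage $k$, put $\varepsilon=1/k$. There are arbitrarily large $b$ with

$$H_0\big((1+\varepsilon)b\big)\le\frac{1+\varepsilon}{1-\varepsilon}\,H_0\big((1-\varepsilon)b\big),\tag{7}$$

since otherwise $H_0(x)/x$ would increase along a geometric progression. We take such a $b$ large, with $I=[(1-\varepsilon)b,(1+\varepsilon)b]$ to the right of all earlier intervals. All limits in this stage are as $b\to\infty$. Note that $q\to0$, so $\ell\sim\ell'\sim b$.

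Put $h=\eta$ on $[\ell,\ell']$, $\ h=h_0$ at the ends of $I$, and $1/h=\varepsilon^2b$ at the points $(1\pm\varepsilon/2)b$. Interpolate $1/h$ linearly on the four remaining pieces of $I$. As $1/h_0=o(b)$ on $I$ and $1/\eta\le2\sqrt b/K$, the four slopes tend to $\pm2\varepsilon$. So, for large $b$, we have $h\le\varepsilon$ and $|(1/h)'|\le3\varepsilon$ on $I$, and

$$\int_Ih=O(\log b+bq^2)=o(H_0(b)).$$

Combined with (7), this gives $\int_0^\infty|h-h_0|\le3\varepsilon H_0((1-\varepsilon)b)$ at the end of the stage.

To check (5), observe that $h$ increases on $[(1-\varepsilon/2)b,\ell]$. For $y\le(1-\varepsilon/2)b$, we have $yh(y)=o(b)$ uniformly, while $(\ell-y)/2\ge\varepsilon b/5$.

The function obtained after all stages is admissible. From the left end of the $k$-th interval to the left end of the next one, $|H-H_0|\le3H_0/k$. Hence $H\sim H_0$, and (7) gives $H(\ell')\le\frac74\cdot\frac53H_0(b)\le3H_0(b)$. ∎

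**Theorem 2.** *There is $F\in\mathcal D_0^{\mathcal L}$ such that the set of partial limits of $F_M$ is exactly $\mathcal C$. Its density $f$ is continuously differentiable with $f'<0$ near infinity, and its hazard rate $h=f/\overline F$ satisfies $(1/h)'\to0$. Moreover, either one of the following can be imposed.*

(a) *For a given function $\omega(x)\to\infty$, the hazard rate is non-increasing and $h(x)\le\omega(x)/\sqrt x$ for large $x$.*

(b) *For a given $F_0\in\mathcal D_0^{\mathcal L}$, we have $\log\overline F\sim\log\overline F_0$.*

*Proof.* By Theorem 1, it suffices to realise every $G\in\mathcal C$.

(A) *Reduction to countably many laws.* Let $\mathcal V$ be the countable set of functions

$$V(x)=\int_{1/j}^je^{P(s)-sx}\,ds,$$

where $j\ge2$ is an integer and $P$ is a polynomial with rational coefficients. Given $G$ as in (2), restrict $\mu$ to $[1/j,j]$ and, if $x_*$ is finite, add a mass $j^{-1}e^{jx_*}$ at the point $j$. As $j\to\infty$, the Laplace transforms of these measures tend to $-\log G(x)$ for $x>x_*$ and to infinity for $x<x_*$. By the Weierstrass theorem, each finite measure on $[1/j,j]$ is a weak limit of measures $e^{P(s)}ds$.

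So $G$ is a weak limit of laws $e^{-V}$ with $V\in\mathcal V$. By a diagonal argument, it is enough to realise these laws.

(B) *Choice of the blocks.* List $\mathcal V$ as $(V_k)_{k\ge4}$, with every element repeated infinitely often. If $V_k$ corresponds to $(j,P)$, put

$$p=K/\sqrt b,\qquad q=j^2p,\qquad A=1/(jp),\qquad\phi(\theta)=P(A\theta)+kA\theta.$$

Since $A\theta$ ranges over $[1/j,j]$, the bounds on $\phi$ in Lemma 3 hold with some $B\ge2k$ depending only on $(j,P,k)$. Any $K\ge K_0(B,1/k)$ then defines a family of blocks. If $h$ contains one of them, (6) with $z=A(x+k)$ gives

$$\Big|\frac{(A/\kappa)\,S(b+kA+Ax)}{V_k(x)}-1\Big|\le\frac1k,\qquad|x|\le k.$$

Suppose that $h$ contains such a block for every $k$, with centres tending to infinity. Along the indices with $V_k=V$, we have $A/\kappa\to\infty$ because $S\to0$. The sample sizes $\lfloor A/\kappa\rfloor$ then yield the partial limit $e^{-V}$.

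In case (b), Lemma 4 applied to a hazard of $F_0$ provides such an $h$, because $bq^2=j^4K^2$ does not depend on $b$.

(C) *Construction in case (a).* Replace $\omega(x)$ by $\frac12\inf_{y\ge x}\omega(y)$, so that $\omega$ is non-decreasing. Start with $c\ge1$ such that $\omega(c)\ge1$, and put $h=c^{-1/2}$ on $[0,c]$.

At stage $k$, suppose that $h$ is defined and non-increasing on $[0,c]$, with $\rho=\sqrt c\,h(c)\in[1,\omega(c)]$. Choose $K\ge\max(K_0,2\rho)$ and then $b$ large. Put

$$h(x)=\max\big(\rho/\sqrt x,\ \eta(\ell)\big)\ \text{ on }[c,\ell],\qquad h=\eta\ \text{ on }[\ell,\ell'].$$

Since $\rho/\sqrt\ell\le q/2\le\eta(\ell)\le2q\le h(c)$, the function $h$ is continuous and non-increasing. On $[c,\ell']$ it satisfies $0\le(1/h)'\le\max(x^{-1/2},1/k)$, and we may assume $h(\ell')\le1/k$. Condition (5) holds because $yh(y)$ increases on $[c,\ell]$ and $\ell h(\ell)\to\infty$ with $b$.

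Let $x\in[c,\ell']$. If $\sqrt x\,h(x)\le\rho$, then $\sqrt x\,h(x)\le\omega(x)$. Otherwise $h(x)\le2q$, which gives both

$$x\ge b/(4j^4K^2)\qquad\text{and}\qquad\sqrt x\,h(x)\le4j^2K.$$

So $\sqrt x\,h(x)\le\omega(x)$ in this case too, once $b$ is large. Finally, $\sqrt{\ell'}\,h(\ell')\ge K/2\ge1$, and the induction continues with $c=\ell'$. The resulting hazard is admissible and contains all the blocks.

(D) *Smoothing.* Replace $w=1/h$ by $\tilde w(x)=\int_0^1w(x+ve^{-x})\,dv$. This function is continuously differentiable, $\tilde w'\to0$, and it is non-decreasing if $w$ is. Also $\tilde w-w=O(e^{-x})$. Hence $\tilde h=1/\tilde w$ satisfies $\tilde h\sim h$ and $\int|\tilde h-h|<\infty$. The two tails are asymptotically proportional, so the partial limits are unchanged. Property (b) persists, and so does (a), thanks to the factor $\frac12$ in (C). The new density satisfies $f'=-f\tilde h(1+\tilde w')$, which is negative near infinity. ∎

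The mixture in Theorem 2 has partial limits of different types, so it belongs to no domain of attraction. In case (a), its mixing distribution meets all of Perline's conditions except the rate. Together with Proposition 1, this locates the threshold exactly: for a positive non-decreasing $\omega$, the bound $h(x)\le\omega(x)/\sqrt x$ for large $x$ forces $F_M\in\mathcal D_0$ within $\mathcal D_0^{\mathcal L}$ if and only if $\omega$ is bounded.

### 2.4 Asymptotic behaviour over ranges of sample sizes

The exceptional sample sizes in Theorem 2 are sparse. We show that this is unavoidable. The distance from the maximum of $n$ counts to the Gumbel type is

$$d(n)=\inf_{a>0,\ b\in\mathbb R}\ \sup_x\big|F_M^n(ax+b)-\Lambda(x)\big|.$$

**Theorem 3.** *Let $F\in\mathcal D_0^{\mathcal L}$. If the integers $m_k<N_k$ satisfy $m_k\to\infty$ and $\log(N_k/m_k)/\log\log m_k\to\infty$, then*

$$\frac1{\log(N_k/m_k)}\sum_{n=m_k}^{N_k}\frac{d(n)}n\to0.\tag{8}$$

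*In particular, there are $a_n>0$, $b_n$ and a set $\mathcal N$ of integers with $\sum_{n\in\mathcal N,\,n\le N}1/n\sim\log N$ such that $F_M^n(a_nx+b_n)\to\Lambda(x)$ as $n\to\infty$ in $\mathcal N$.*

*Proof.* Fix $\tau\in(0,1)$ and put

$$t_j=U(j\tau),\qquad\Delta_j=t_{j+1}-t_j,\qquad D_j=\Delta_j/\sqrt{t_j},\qquad\rho_j=\log(\Delta_{j+1}/\Delta_j).$$

We will see that the spacings $\Delta_j$ cannot contract appreciably in one step, and that they can expand appreciably only when $D_{j-1}$ is small. Since $D_j$ is bounded below by Lemma 1(iii), expansions must be rare.

(A) *We have $\liminf\rho_j\ge0$ and $t_{j+1}\sim t_j$.* It suffices to consider subsequences on which $D_j$ either tends to zero or stays away from zero.

In the first case, $t_{j+1}\sim t_j$ is clear. Lemma 2(i) with scale $\Delta_j$ gives a measure $\mu$ of mass at most one with $\int e^{-s}\mu(ds)=e^{-\tau}$. By Hölder's inequality,

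$$\int e^{-sx}\mu(ds)\ge e^{-\tau x}>e^{-2\tau},\qquad1<x<2.$$

Thus $t_{j+2}>t_j+x\Delta_j$ eventually, and $\liminf\rho_j\ge0$.

In the second case, fix $\varepsilon\in(0,1)$ and let $t=t_j+\varepsilon\Delta_j$. Then $(t-t_j)/\sqrt t$ stays away from zero and $S(t_j)\le e^\tau S(t)$. So Lemma 2(ii) applies at $t$. It gives

$$\Delta_{j+1}h(t)\to\tau,\qquad(1-\varepsilon)\Delta_jh(t)\le\tau+o(1).$$

Hence $\liminf\rho_j\ge\log(1-\varepsilon)$, where $\varepsilon$ is arbitrary. Also $\Delta_j=o(t)$, so $t_{j+1}\sim t_j$.

(B) *We have $\rho_j\to0$ along any subsequence on which $D_{j-1}$ stays away from zero.* Indeed, Lemma 2(ii) then applies at $t_j$, so both $\Delta_jh(t_j)$ and $\Delta_{j+1}h(t_j)$ tend to $\tau$.

(C) *Counting the expansions.* By (A), $\log(D_{j+1}/D_j)=\rho_j+o(1)$. Put $e_j=\min(\log D_j,0)$. Then $\liminf(e_{j+1}-e_j)\ge0$, and Lemma 1(iii) gives $-\frac12\log j-C\le e_j\le0$. A total variation equals the net increase plus twice the total decrease. Therefore, as $i\to\infty$ and uniformly in $l>i$,

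$$\sum_{j=i}^{l-1}|e_{j+1}-e_j|\le\tfrac12\log i+C+o(l-i).$$

Let $L=\lceil\tau^{-2}\rceil$, and fix $\varepsilon\in(0,1)$ with $L(e^{L\varepsilon}-1)\le1$. Call $j$ *bad* if $|\rho_j|>\varepsilon$. By (A) and (B), every large bad $j$ has $\rho_j>\varepsilon$ and $D_{j-1}\le e^{-1}$. Using (A) at $j-1$, we get $e_{j+1}-e_{j-1}\ge\varepsilon/2$. So the number of bad indices between $i$ and $l$ is $O(\log i)+o(l-i)$.

(D) *Conclusion.* Given $n$, write $\log n=j\tau+\vartheta$ with $0\le\vartheta<\tau$. Suppose that no bad index lies within distance $L$ of $j$. For $|i|\le L$, the points $x_i=\tau(t_{j+i}-t_j)/\Delta_j$ then satisfy $|x_i-i\tau|\le\tau$, and

$$F_M^n\big(t_j+x_i\Delta_j/\tau\big)=F_M^n(t_{j+i})=\Lambda(i\tau-\vartheta)+o(1).$$

Since $F_M^n$ is monotone and $\Lambda$ is 1-Lipschitz, $d(n)\le\chi(\tau)+o(1)$, where

$$\chi(\tau)=5\tau+\Lambda(\tau-1/\tau)+1-\Lambda(1/\tau-\tau).$$

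By (C), the sum of $1/n$ over the other $n\in[m_k,N_k]$ is $O(\log\log m_k)+o(\log(N_k/m_k))$. The upper limit in (8) is thus at most $\chi(\tau)$, which tends to zero with $\tau$.

Taking $m=\lfloor\log N\rfloor$ in (8) gives $\sum_{n\le N}d(n)/n=o(\log N)$. For $n\ge2$, let $\varepsilon_n^2=\sup_{N\ge n}(\log N)^{-1}\sum_{i\le N}d(i)/i$, so that $\varepsilon_n\downarrow0$. The set $\mathcal N=\{n\ge2:d(n)\le\varepsilon_n\}$ has the required properties, since the sum of $1/n$ over its complement in $[2,N]$ is at most $\varepsilon_N\log N$. ∎

The next theorem treats the shorter ranges that Theorem 3 leaves out.

**Theorem 4.** *Let $\alpha,c>0$, and consider the following property of $F$: there are integers $m_k\to\infty$ and constants $a_n>0$, $b_n$ such that*

$$F_M^n(a_nx+b_n)\to\Phi_\alpha(x)\quad\text{as }n\to\infty\text{ in }\ \bigcup_k\big[m_k,\ m_k(\log m_k)^c\big].\tag{9}$$

(i) *If $F\in\mathcal D_0^{\mathcal L}$ has this property, then $c\le\alpha/2$.*

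(ii) *For every $F_0\in\mathcal D_0^{\mathcal L}$, there is $F\in\mathcal D_0^{\mathcal L}$ with $\log\overline F\sim\log\overline F_0$ that has this property for $c=\alpha/2$.*

*Proof.* (i) Limits in $n$ are taken along the set in (9). We have $nS(b_n+a_nx)\to x^{-\alpha}$ for $x>0$. By inversion, locally uniformly in $v$,

$$\big(U(\log n+v)-b_n\big)/a_n\to e^{v/\alpha}.\tag{10}$$

With $t_n=U(\log n)$, it follows that $S(t_n+a_nx)/S(t_n)\to(1+x)^{-\alpha}$ for $x>-1$.

Suppose that $a_n/\sqrt{t_n}$ stays away from zero along a subsequence. Then the value $x=-1/2$ shows that Lemma 2(ii) applies at $t_n$. The limit above would be $e^{-sx}$ for $x>0$, with $s\in[0,\infty]$, a contradiction. Hence $a_n=o(\sqrt{t_n})$.

Let $D(u)=(U(u+1)-U(u))/\sqrt{U(u)}$ and $u_k=\log m_k$. Applying (10) with $n=\lfloor e^u\rfloor$, we obtain

$$D(u)\to0,\qquad D(u+1)/D(u)\to e^{1/\alpha},$$

uniformly for $u\in[u_k,u_k+c\log u_k]$. By Lemma 1(iii), for large $k$,

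$$1\ge D\big(u_k+\lfloor c\log u_k\rfloor\big)=D(u_k)\,u_k^{c/\alpha+o(1)}\ge\tfrac14\,u_k^{c/\alpha-1/2+o(1)}.$$

Therefore $c\le\alpha/2$.

(ii) Let $H_0$ be the integral of a hazard of $F_0$. For $k\ge4$, put $\alpha_k=\alpha+1/k$, $B=\alpha+1$ and $K=K_0(B,1/k)$. Use the family of blocks

$$\phi(\theta)=(\alpha_k-1)\log\theta,\qquad p=\frac K{\sqrt b},\qquad q=\frac{\sqrt{H_0(b)/b}}{\log H_0(b)}.$$

As $b\to\infty$, we have $q\to0$, $\ bq^2=o(H_0(b))$ and $q/p=H_0(b)^{1/2+o(1)}$. Since $\alpha_k>\alpha$, we can choose $\beta_k$ such that, for $b\ge\beta_k$,

$$q/p\ge k^2,\qquad\big(q/(k^2p)\big)^{\alpha_k}\ge2\big(4H_0(b)\big)^{\alpha/2}.\tag{11}$$

Let $\overline F=e^{-H}$ be given by Lemma 4. In what follows, $b,p,q,\ell',\kappa$ refer to its $k$-th block.

Put $\nu(z)=z^{\alpha_k}/(\kappa\Gamma(\alpha_k))$. By (6), for each fixed $x>0$ and uniformly in $z\in[k/q,\,1/(kp)]$,

$$\nu(z)S(b+zx)=(1+o(1))\,\frac{x^{-\alpha_k}}{\Gamma(\alpha_k)}\int_{pzx}^{qzx}v^{\alpha_k-1}e^{-v}\,dv\to x^{-\alpha}\qquad(k\to\infty).$$

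Let $m_k=\lceil\nu(k/q)\rceil$, so that $m_k\sim1/S(b+k/q)\to\infty$. For integers $n$ between $m_k$ and $\nu(1/(kp))$, take $b_n=b$ and $a_n=\nu^{-1}(n)$. If $n$ lies in several such ranges, use any one of them. The display gives convergence to $\Phi_\alpha$ along the union of these ranges.

It remains to bound their length. Since $k/q\le bp$, we have $b+k/q\le\ell'$. Hence, for large $k$,

$$S(b+k/q)\ge\overline F(\ell')/3\ge e^{-3H_0(b)}/3,$$

and so $\log m_k\le4H_0(b)$. By (11),

$$\nu\big(1/(kp)\big)=\nu(k/q)\big(q/(k^2p)\big)^{\alpha_k}\ge m_k(\log m_k)^{\alpha/2}.\qquad∎$$

By the convergence of types theorem, $d(n)$ stays away from zero along the ranges in (9). Since $\alpha$ is arbitrary, (8) can fail when $\log(N_k/m_k)\sim c\log\log m_k$, however large the constant $c$ is. The length condition in Theorem 3 is therefore optimal. In the same examples, any set along which the Gumbel limit holds has lower natural density zero, so logarithmic density cannot be replaced by natural density.

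## 3 Practical implications

### 3.1 Excesses over a threshold

Valiquette et al. (2023) propose fitting a generalized Pareto distribution to the excesses of the counts in order to identify the class of the mixing distribution. The results above determine what the excesses can look like.

**Corollary 1.** *Let $F\in\mathcal D_0^{\mathcal L}$, let $X$ have distribution $F_M$, and let $Q$ be a continuous distribution function with $Q(0)=0$. If*

$$P(X-u_k\le a_kx\mid X>u_k)\to Q(x),\qquad x>0,$$

*for some $u_k\to\infty$ and $a_k>0$, then $Q$ is a mixture of exponential distributions. For the distributions $F$ of Theorem 2, every mixture of exponential distributions arises in this way.*

*Proof.* With $n_k=\lfloor1/\overline F_M(u_k)\rfloor$, we have $n_kS(u_k+a_kx)\to1-Q(x)$ for $x>0$. The proof of Theorem 1 applies with $x_*=0$ and $V=1-Q$. So $1-Q$ is completely monotone, and Bernstein's theorem gives the first claim.

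Conversely, let $Q$ be a mixture of exponential distributions. The law equal to $e^{-(1-Q)}$ on $[0,\infty)$ and to zero elsewhere belongs to $\mathcal C$. By Theorem 2, there are sequences with $n_k\overline F_M(b_k+a_kx)\to1-Q(x)$ for $x>0$. Take $u_k=b_k+a_kx_k$, where $x_k\downarrow0$ slowly enough that $n_k\overline F_M(u_k)\to1$. ∎

A generalized Pareto distribution with shape $\gamma$ is a mixture of exponential distributions exactly when $\gamma\ge0$. Thus one mixing distribution, with all moments finite and a monotone hazard rate, produces every shape $\gamma\ge0$ along suitable thresholds. No distribution in $\mathcal D_0^{\mathcal L}$ produces a negative shape. An asymptotically exact Pareto fit along a sequence of thresholds is therefore not enough to conclude that the intensity has a Fréchet tail.

### 3.2 Weibull-type mixing distributions

Theorem 2(b) applies to $\overline F_0(x)=\exp(-x^\tau)$ for every $0<\tau<1$, and also to the lognormal distributions. It gives von Mises distributions with $-\log\overline F(x)\sim x^\tau$ whose Poisson mixtures belong to no domain of attraction. This is so even for $\tau<1/2$, where $F_0$ itself is in Perline's class. The Weibull tail coefficient alone therefore cannot guarantee that the Gumbel domain is preserved. Some local control of the hazard rate is needed.

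## 4 Conclusion and perspectives

For long-tailed mixing distributions in the Gumbel domain, the square-root hazard bound is the exact envelope under which Poisson mixing preserves the domain of attraction. Above it, the partial limits can fill the whole class $\mathcal C$, and they never leave that class. The failure is nevertheless limited: the Gumbel limit holds for a set of sample sizes of logarithmic density one, and a Fréchet law of index $\alpha$ can persist over ranges of ratio $(\log m)^{\alpha/2}$ but no higher power of $\log m$.

Two questions remain. We have identified the largest possible set of partial limits, but not which subsets of $\mathcal C$ occur for an individual mixing distribution. Our proofs also use the exponential family structure of the Gamma distributions through (3). It would be useful to know whether the class $\mathcal C$ and the exponent $\alpha/2$ carry over to random sums of general light-tailed terms, in the setting of Robert and Segers (2008).
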